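\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\cK{\mathcal{K}}
\newcommand\cL{\mathcal{L}}
\newcommand\cX{\mathcal{X}}
\newcommand\cY{\mathcal{Y}}
\newcommand\R{\mathbb{R}}
\newcommand\bH{\mathbf{H}}
\newcommand\bM{\mathbf{M}}
\newcommand\bX{\mathbf{X}}
\newcommand\bY{\mathbf{Y}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Nash equilibria with partial monitoring:\\ a short proof by elimination}
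\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perchet characterized the Nash equilibria of a finite two-player game with
partial monitoring and maxmin players as the pairs induced by fully labelled
points over finitely many mixed actions. We give a short proof, which uses
only the elimination of variables from linear inequalities and the separation
of a point from a polytope.

The same proof shows that the equilibria of every such game are the image,
under a linear mapping, of those of an ordinary bi-matrix game. The usual
Lemke-Howson algorithm with lexicographic tie-breaking therefore finds one,
without any genericity assumption. The bi-matrix game is not claimed to have
polynomial size.
\end{abstract}

\section*{Introduction}

In a bi-matrix game, a mixed action is a best reply exactly when it is a
mixture of pure best replies. This is why equilibria can be described by
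labels~\cite{Sha74} and computed by pivoting~\cite{LemHow64}. With
\textsl{partial monitoring}, a player knows the mixed action of the opponent
only through messages, and maximizes the worst payoff compatible with
them~\cite{GilSch89,Per14}. This objective is merely concave, and it may happen
that no pure action is a best reply.

The main theorem of Perchet~\cite[Theorem~5]{Per13} is that the description by
labels survives, provided pure actions are replaced by suitable finite families
of mixed actions. The difficulty is to find these families. His construction,
adapted from~\cite{Per11}, first cuts the opponent's simplex into pieces on
which the set of compatible payoffs varies linearly; this relies on results on
fiber polytopes and projections of polytopes~\cite{BilStu92,RamZie96}. It then
uses the constancy of the normal fan on each piece, intersects the normal cones
with a simplex, and collects the vertices. The resulting best-reply areas need
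not be convex. An equivalent bi-matrix game is constructed in~\cite{Per13} for
\textsl{semi-standard} information, and its existence is left unsettled in
general. The later paper~\cite{Per20} likewise gives a reduction under a
linearity assumption, and otherwise adapts the Lemke-Howson algorithm to
non-degenerate games.

\bigskip

We need no subdivision and no normal fan. A single system of linear
inequalities describes, for all actions of the opponent at once, the vectors
that dominate a compatible payoff vector (Lemma~\ref{LM:system}). Its left-hand
sides are the required mixed actions, and its right-hand sides serve as their
payoffs: the best replies are the mixtures of those with the largest right-hand
side (Lemma~\ref{LM:BR}). Perchet's theorem follows at once, for any
information structure, and so does an equivalent bi-matrix game
(Theorem~\ref{TH:main}). The whole argument is in Section~\ref{SE:main}.

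The tools are classical. The elimination is that of Fourier and
Motzkin~\cite[Section~12.2]{Sch86}; Gossner and Veiel~\cite{GosVei26} apply it
to best-reply regions in the study of rationalizability. Comparing a set of
payoff vectors with a point of the diagonal is the usual geometric picture of
the minimax theorem, see e.g.~\cite{BlaGir54}. Among related works,
Lattimore~\cite[Section~4]{Lat22} uses a polyhedral cell structure of the same
worst-case problem to study regret. In robust games it is customary to dualize
the inner minimization~\cite{AghBer06}; for ambiguity sets defined by optimal
transport, Lanzetti et al.~\cite{Lan25} obtain in this way an equivalent
concave game and, with two players, a linear complementarity problem. Our proof
invokes neither linear programming duality nor the minimax theorem.

\section{The game and its equilibria}\label{SE:model}

We mostly keep the notation of~\cite{Per13}. The game $\Gamma$ has finite
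action sets $\cA$ and $\cB$, mixed action sets $\cX=\Delta(\cA)$ and
$\cY=\Delta(\cB)$, and payoffs $u,v:\cA\times\cB\to\R$. When $(a,b)$ is played,
players 1 and 2 receive the messages $H(a,b)$ and $M(a,b)$, which are elements
of real vector spaces. There are finitely many of these messages, so the spaces
can be taken finite-dimensional. All four mappings are extended bilinearly.

The information of player 1 about $y\in\cY$ is $\bH(y)=(H(a,y))_{a\in\cA}$, and
that of player 2 about $x\in\cX$ is $\bM(x)=(M(x,b))_{b\in\cB}$. The compatible
payoff vectors form the non-empty compact sets
\begin{align*}
\Phi(y)&=\{u(\cdot,z);\ z\in\cY,\ \bH(z)=\bH(y)\}\subset\R^{\cA},\\
\Psi(x)&=\{v(w,\cdot);\ w\in\cX,\ \bM(w)=\bM(x)\}\subset\R^{\cB}.
\end{align*}
The sets of best replies are
\[
\BR_1(y)=\argmax_{x\in\cX}\min_{U\in\Phi(y)}\langle x,U\rangle
\quad\text{and}\quad
\BR_2(x)=\argmax_{y\in\cY}\min_{V\in\Psi(x)}\langle y,V\rangle .
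\]
They are convex, because a minimum of linear functions is concave.

\begin{definition}
A pair $(x,y)\in\cX\times\cY$ is a Nash equilibrium of $\Gamma$ if
$x\in\BR_1(y)$ and $y\in\BR_2(x)$.
\end{definition}

Let $\Phi^+(y)=\Phi(y)+\R^{\cA}_+$ and $\Psi^+(x)=\Psi(x)+\R^{\cB}_+$. As mixed
actions have non-negative coordinates, the worst-case payoff of player 1 is
\begin{equation}\label{EQ:f}
f(x,y):=\min_{U\in\Phi(y)}\langle x,U\rangle
=\min_{U\in\Phi^+(y)}\langle x,U\rangle .
\end{equation}

\section{A warm-up: one elimination by hand}\label{SE:warm}

Take the game of~\cite[Example~2]{Per13}, whose payoffs are
\[
\begin{array}{c|ccc}
 & L & C & R\\ \hline
T & (1,1) & (0,0) & (0,0)\\
B & (0,0) & (1,2) & (1,0)
\end{array}
\]
Player 2 has full monitoring. Player 1 receives the message $0$, $1$ or $1/3$
when $L$, $C$ or $R$ is played, and so only learns $s=y[C]+y[R]/3$. One finds
$\Phi(y)=\{(1-t,t);\ s\le t\le\min(1,3s)\}$. Hence $U=(U_T,U_B)$ belongs to
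$\Phi^+(y)$ if and only if some $t$ satisfies
\[
\max(s,\,1-U_T)\le t\le\min(1,\,3s,\,U_B).
\]
Comparing each lower bound with each upper bound, and omitting what is
automatic for $s\in[0,1]$, leaves
\begin{equation}\label{EQ:warm}
U_T\ge 1-3s,\qquad \tfrac12U_T+\tfrac12U_B\ge\tfrac12,\qquad U_B\ge s,
\qquad U_T\ge 0 .
\end{equation}
On the left stand the mixed actions $T$, $\frac12T+\frac12B$, $B$ and again
$T$, none of which depends on $y$. On the right stand affine functions of $y$.
We shall see that every game has a description of this form.

\section{Reminder on labels and the Lemke-Howson algorithm}\label{SE:labels}

Let $(x_\ell)_{\ell\in\cL}$ and $(y_k)_{k\in\cK}$ be finite families in $\cX$
and $\cY$, with repetitions allowed. A point
$(\bx,\by)\in\Delta(\cL)\times\Delta(\cK)$ \textsl{induces} the pair
\[
x=\sum_{\ell\in\cL}\bx[\ell]\,x_\ell,\qquad y=\sum_{k\in\cK}\by[k]\,y_k .
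\]
The best-reply areas of player 1, in $\cY$ and in $\Delta(\cK)$, are
\[
Y_\ell=\{y\in\cY;\ x_\ell\in\BR_1(y)\},\qquad
\bY_\ell=\Big\{\by\in\Delta(\cK);\ \sum_{k\in\cK}\by[k]\,y_k\in Y_\ell\Big\},
\]
and $X_k\subset\cX$, $\bX_k\subset\Delta(\cL)$ are those of player 2.

\begin{definition}
The point $(\bx,\by)$ is \textsl{fully labelled} if $\bx[\ell]=0$ or
$\by\in\bY_\ell$ for each $\ell\in\cL$, and $\by[k]=0$ or $\bx\in\bX_k$ for
each $k\in\cK$.
\end{definition}

Two facts on ordinary bi-matrix games will be used, only in
Corollary~\ref{CO:LH}; see~\cite{LemHow64} and~\cite[Sections~2.3
and~2.6]{von02}. First, in any such game, the Lemke-Howson algorithm with
lexicographic tie-breaking reaches a Nash equilibrium in finitely many steps.
Second, the number of equilibria is finite and odd if the game is
\textsl{non-degenerate}, that is, if no mixed action has more pure best replies
than there are actions in its support.

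\section{Characterizing and computing the equilibria}\label{SE:main}

\begin{lemma}\label{LM:system}
There exist a non-empty finite set $\cL$, mixed actions $x_\ell\in\cX$ and
affine functions $g_\ell:\cY\to\R$ such that, for every $y\in\cY$,
\begin{equation}\label{EQ:system}
\Phi^+(y)=\big\{U\in\R^{\cA};\ \langle x_\ell,U\rangle\ge g_\ell(y)
\text{ for all }\ell\in\cL\big\}.
\end{equation}
\end{lemma}

\begin{proof}
A vector $U$ lies in $\Phi^+(y)$ if and only if some $z\in\R^{\cB}$ satisfies
\[
z\ge0,\qquad \sum_{b\in\cB}z[b]=1,\qquad \bH(z)=\bH(y),\qquad u(\cdot,z)\le U .
\]
This is a finite system of affine inequalities in $(z,y,U)$. Eliminate the
coordinates of $z$ one after the other: the inequalities involving a coordinate
$t$ read $p_i\le t$ or $t\le q_j$, with $p_i$ and $q_j$ affine in the other
variables, and some $t$ satisfies them if and only if $p_i\le q_j$ for all
$i,j$. In the end there remain finitely many inequalities
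$\langle x_\ell,U\rangle\ge g_\ell(y)$, with constant vectors
$x_\ell\in\R^{\cA}$ and affine functions $g_\ell$.

For every $y\in\cY$, their solution set $\Phi^+(y)$ is non-empty and stable
under increasing any coordinate. So each $x_\ell$ is non-negative, and an
inequality with $x_\ell=0$ holds on all of $\cY$ and can be deleted. At least
one is left, since $\Phi^+(y)\neq\R^{\cA}$. Divide each by the sum of the
coordinates of $x_\ell$.
\end{proof}

Fix any description of the form~\eqref{EQ:system}, and let
$\cL(y)=\argmax_{\ell\in\cL}g_\ell(y)$.

\begin{lemma}\label{LM:BR}
For every $y\in\cY$, one has $\BR_1(y)=\co\{x_\ell;\ \ell\in\cL(y)\}$.
\end{lemma}

\begin{proof}
Call $P$ this convex hull, and put $m=\max_\ell g_\ell(y)$ and
$\one=(1,\dots,1)$. The vector $m\one$ satisfies all the inequalities
in~\eqref{EQ:system}, so~\eqref{EQ:f} gives $f(x,y)\le m$ for every $x\in\cX$.

If $x\in P$, averaging the inequalities indexed by $\cL(y)$ gives
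$f(x,y)\ge m$.

If $x\in\cX\setminus P$, separate $x$ from $P$: there is a
vector\footnote{Explicitly, let $c$ be the point of $P$ nearest to $x$ and
$d=c-x-\langle c,c-x\rangle\one$. For $x'\in\cX$ one has
$\langle x',d\rangle=\langle x'-c,c-x\rangle$, which is non-negative on $P$ and
equals $-\|c-x\|^2$ at $x'=x$.} $d$ with
$\langle x,d\rangle<0\le\langle x_\ell,d\rangle$ for all $\ell\in\cL(y)$. For
small $\varepsilon>0$, the vector $m\one+\varepsilon d$ still satisfies the
inequalities in~\eqref{EQ:system}: those indexed by $\cL(y)$ by the choice of
$d$, and the others because they are strict at $m\one$. Hence
$f(x,y)\le m+\varepsilon\langle x,d\rangle<m$.
\end{proof}

In particular, the family $(x_\ell)$ contains a best reply to each $y$, and its
convex hull contains them all. Thus $Y_\ell$ is also the set of those $y$ for
which $\ell$ maximizes $f(x_\ell,y)$ over $\cL$; both descriptions appear
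in~\cite[Theorem~5]{Per13}.

Applied to $\Psi^+$, the two lemmas give mixed actions $y_k\in\cY$ and affine
functions $h_k:\cX\to\R$, indexed by a finite set $\cK$, such that
$\BR_2(x)=\co\{y_k;\ k\in\cK(x)\}$, where $\cK(x)=\argmax_{k\in\cK}h_k(x)$. Let
$\widehat\Gamma$ be the ordinary bi-matrix game with action sets $\cL$ and
$\cK$ and payoffs
\[
\widehat u(\ell,k)=g_\ell(y_k),\qquad \widehat v(\ell,k)=h_k(x_\ell).
\]
Perchet's theorem is the equivalence of i) and iii) below.

\begin{theorem}\label{TH:main}
Let $\Gamma$ be any finite two-player game with partial monitoring, and let
$(x_\ell)_{\ell\in\cL}$ and $(y_k)_{k\in\cK}$ be the finite families above. For
$(x,y)\in\cX\times\cY$, the following are equivalent:
\begin{itemize}
\item[i)] $(x,y)$ is a Nash equilibrium of $\Gamma$;
\item[ii)] $(x,y)$ is induced by a Nash equilibrium of $\widehat\Gamma$;
\item[iii)] $(x,y)$ is induced by a point of $\Delta(\cL)\times\Delta(\cK)$
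that is fully labelled with respect to $(\bY_\ell)_{\ell\in\cL}$ and
$(\bX_k)_{k\in\cK}$.
\end{itemize}
\end{theorem}

\begin{proof}
If $(\bx,\by)$ induces $(x,y)$, then $\widehat u(\ell,\by)=g_\ell(y)$ and
$\widehat v(\bx,k)=h_k(x)$, as $g_\ell$ and $h_k$ are affine. So $(\bx,\by)$ is
an equilibrium of $\widehat\Gamma$ if and only if
\begin{equation}\label{EQ:supp}
\supp\bx\subset\cL(y)\quad\text{and}\quad\supp\by\subset\cK(x).
\end{equation}
By Lemma~\ref{LM:BR}, every equilibrium of $\Gamma$ is induced by a point
satisfying~\eqref{EQ:supp}, and every point satisfying~\eqref{EQ:supp} is fully
labelled. Thus i) implies ii), and ii) implies iii). Under iii), $x$ is a
mixture of best replies to $y$, and $y$ is a mixture of best replies to $x$.
Sets of best replies are convex, so i) holds.
\end{proof}

The shape of the areas, found in~\cite[Lemma~4]{Per13}, can also be read from
Lemma~\ref{LM:BR}. Introduce the (possibly empty) polytopes
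\[
Z_\ell=\{y\in\cY;\ g_\ell(y)\ge g_j(y)\text{ for all }j\in\cL\}\subset Y_\ell .
\]

\begin{corollary}\label{CO:areas}
Each of the sets $Y_\ell$, $\bY_\ell$, $X_k$ and $\bX_k$ is a finite union of
polytopes.
\end{corollary}

\begin{proof}
By Lemma~\ref{LM:BR}, $Y_\ell$ is the union of the polytopes
$\bigcap_{j\in J}Z_j$ over the sets $J\subset\cL$ such that
$x_\ell\in\co\{x_j;\ j\in J\}$. Substituting $y=\sum_k\by[k]y_k$ in their
inequalities gives the claim for $\bY_\ell$. The same applies to player 2.
\end{proof}

For computation, these unions do not have to be subdivided, since one can work
in $\widehat\Gamma$.

\begin{corollary}\label{CO:LH}
The Lemke-Howson algorithm with lexicographic tie-breaking, run on
$\widehat\Gamma$, stops at a point that induces a Nash equilibrium of $\Gamma$.
If $\widehat\Gamma$ is non-degenerate, then the equilibria of the two games are
in bijection, and $\Gamma$ has an odd number of them.
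\end{corollary}

\begin{proof}
By Theorem~\ref{TH:main} and the facts recalled in Section~\ref{SE:labels},
only injectivity remains to be checked. If two distinct equilibria of
$\widehat\Gamma$ induce the same pair, then every point of the segment between
them induces that pair and satisfies~\eqref{EQ:supp}. So $\widehat\Gamma$ has
infinitely many equilibria, and is degenerate.
\end{proof}

\begin{remark}
The equivalence of i) and iii) is not tied to our choice of families. It holds
whenever each set of best replies is the convex hull of the members of the
family that it contains, which is the property used in~\cite{Per13}. Indeed,
writing $x$ and $y$ as such mixtures turns an equilibrium into a fully labelled
point, and the converse needs only convexity. In particular, repetitions can be
removed from our families as far as i) and iii) are concerned. They do matter
in $\widehat\Gamma$, see Example~\ref{EX:nonconvex}.
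\end{remark}

\section{Examples}

\begin{example}
Return to Section~\ref{SE:warm}, and call $T$, $E$ and $B$ the first three
inequalities in~\eqref{EQ:warm}. The fourth never has the largest right-hand
side, and we omit its row. Player 2 has full monitoring, so one can take
$\cK=\cB$ and $h_b=v(\cdot,b)$. Then $\widehat\Gamma$ is
\[
\begin{array}{c|ccc}
 & L & C & R\\ \hline
T & (1,1) & (-2,0) & (0,0)\\
E & (1/2,1/2) & (1/2,1) & (1/2,0)\\
B & (0,0) & (1,2) & (1/3,0)
\end{array}
\]
Its equilibria are $(T,L)$, $(B,C)$ and
$(\frac13T+\frac23E,\frac56L+\frac16C)$. The last one
induces\footnote{The action $\frac34L+\frac14C$ reported in~\cite{Per13}
corresponds to a message $1/2$ for $R$. With the message $1/3$ stated there,
its only best reply is $\frac12T+\frac12B$, by Lemma~\ref{LM:BR}.}
$(\frac23T+\frac13B,\frac56L+\frac16C)$.

This game is used in~\cite{Per13} to show that the worst-case payoffs
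$f(x_\ell,y_k)$ do not define an equivalent bi-matrix game. They differ from
ours in a single entry: $f(T,C)=0$, whereas $\widehat u(T,C)=-2$. The function
$f(T,y)=\max(0,1-3s)$ is not affine, and $\widehat\Gamma$ treats its two pieces
as two different actions.
\end{example}

\begin{example}\label{EX:nonconvex}
In~\cite[Example~3]{Per13}, one has $\cA=\{T,B\}$, $\cB=\{0,1\}^2$ and
$H(a,b)=b$. The action $B$ always pays $3$, while $T$ pays $0$ against $(1,1)$
and $4$ otherwise. If the message is $(\alpha,\beta)$, the largest compatible
weight on $(1,1)$ is $\min(\alpha,\beta)$. So $\Phi^+(y)$ is given by
\[
U_T\ge4-4\alpha,\qquad U_T\ge4-4\beta,\qquad U_B\ge3 .
\]
The action $T$ occurs twice. Its best-reply area is not convex, and the two
corresponding polytopes $Z_\ell$ are $\{\alpha\le\min(\frac14,\beta)\}$ and
$\{\beta\le\min(\frac14,\alpha)\}$. This is the subdivision found by hand
in~\cite{Per13}.
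\end{example}

\begin{example}
With semi-standard information, player 1 learns exactly the weights $y(\cB_i)$
of the cells of a partition of $\cB$. Then
$f(x,y)=\sum_i y(\cB_i)\min_{b\in\cB_i}u(x,b)$ is affine in $y$. One may
therefore replace $g_\ell$ by $f(x_\ell,\cdot)$ in~\eqref{EQ:system}: the new
inequalities hold on $\Phi^+(y)$, and they imply the old ones because
$f(x_\ell,y)\ge g_\ell(y)$. If both players have such information, the payoffs
of $\widehat\Gamma$ become the worst-case payoffs, and Theorem~\ref{TH:main}
gives back the reduction of~\cite[Theorem~2]{Per13}.
\end{example}

\section*{Remaining questions}

Elimination may produce many inequalities, and we give no polynomial bound on
the size of $\widehat\Gamma$. It would be useful to know for which information
structures a short description~\eqref{EQ:system} exists. Moreover, the oddness
statement of Corollary~\ref{CO:LH} assumes that $\widehat\Gamma$ is
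non-degenerate. We do not prove that this can be arranged for generic $\Gamma$,
so the question of genericity raised in~\cite{Per13} is not answered here.

\end{document}
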